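# THE OPTIMAL MISCLASSIFICATION RATE FOR TWO NORMAL POPULATIONS BEYOND ULTRA-HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of sparse quadratic discriminant analysis (QDA) needs a training sample of size $n$ much larger than $\log p$, where $p$ is the dimension. We treat the complementary range, in which $n$ is fixed or at most a small multiple of $\log p$. For every pair of normal populations with bounded means and well-conditioned covariance matrices, sparse or not, we find the smallest misclassification rate among all rules that ignore the order, origins and units of the variables. Up to an error $C^np^{-c}$, it is the Bayes rate of an explicit Gaussian problem built from the one- and two-dimensional marginals alone. The logarithmic range cannot be extended. The formula gives necessary and sufficient conditions for perfect classification and for beating random guessing. It also measures the value of sparsity. When the populations differ only in their correlations, by a Frobenius distance of order $\sqrt p$, the limiting optimal rate is doubly exponentially small in $n$ if the difference has a sparse part, and only exponentially small otherwise. A thresholding rule with no matrix inversion attains the doubly exponential decay.

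*Key words and phrases:* Asymptotic equivalence, classification, high dimension and low sample size, invariance, sparsity, unequal covariance matrices.

## 1. Introduction

An observation $\boldsymbol x$ comes from $N_p(\boldsymbol\mu_1,\boldsymbol\Sigma_1)$ or $N_p(\boldsymbol\mu_2,\boldsymbol\Sigma_2)$ with equal probability, and is to be classified using $n$ labeled observations. With known parameters, the best rule is quadratic and has the Bayes rate $R_B$. With unknown parameters and $p>n$, plug-in rules can be useless (Bickel and Levina (2004)). One would like to know what rate is then achievable, and which features of the populations determine it.

Li and Shao (2015), extending Shao et al. (2011), proved that a thresholded QDA approaches $R_B$ when the mean difference, both covariance matrices and their difference are sparse. They also gave an example in which a plug-in QDA fails, and argued from it that the covariance difference must be restricted. Jiang, Wang, and Leng (2018) placed sparsity on the coefficients of the Bayes rule instead, and Cai and Zhang (2021) found the minimax rate in that model up to a logarithmic factor. Wang, Wu, and Yao (2021) obtained phase diagrams for rare and weak signals. All these guarantees require $\log p=o(n)$.

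Smaller samples are the subject of the high dimension, low sample size theory of Hall, Marron, and Neeman (2005). There, particular rules are known to succeed by using differences in means or scales (Aoshima and Yata (2019)), groups of variables (Roy et al. (2022)), or diverging eigenvalues (Kim, Ahn, and Jung (2022)). Sharp boundaries are known for mean shifts with independent variables (Donoho and Jin (2009); Ingster, Pouet, and Tsybakov (2009)). We know of no result that gives the optimal rate for general covariance matrices.

This paper gives that rate whenever $n\le c\log p$. The result holds for each individual pair of populations, and has three main consequences. First, the optimal rate depends only on the unordered lists of marginal parameters and of pairwise correlations. The arrangement of the correlations within the matrices is irrelevant. Second, for bounded $n$, no difference in correlations permits perfect classification, and a simple marginal rule is consistent whenever any invariant rule is. Finally, sparsity of the covariance difference changes the decay of the error in $n$ from exponential to doubly exponential, although the sample is far too small to estimate that difference.

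The proof shows that an unordered sample of dependent points is equivalent to a Gaussian experiment. The closest work concerns the broken sample problem (Bai and Hsing (2005); Jiao, Wu, and Xu (2025)), where the points form independent pairs, and permutation mixtures (Han and Niles-Weed (2024); Shvets (2026)), where they are independent. Jiao, Wu, and Xu already use a QDA on an empirical process as a test. Our problem has arbitrary Gaussian dependence and points of growing dimension. It also calls for an approximation in total variation, which does not follow from a central limit theorem of the type in Breuer and Major (1983). Our main tool, Lemma 5, combines a convolution identity in the spirit of Roos (2002) with the "blanket" decomposition of Balle et al. (2019).

Section 2 defines the Gaussian problem and bounds its parameters. Section 3 states the main results, and Section 4 gives two examples. All proofs are in the Supplement after the references.

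## 2. Preliminary Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an $L^2$ or Hilbert norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. The total variation norm $\|\cdot\|_{TV}$ of a signed measure is its total absolute mass. For Hilbert-valued $F$, $\mathrm{Var}\,F=E\|F-EF\|^2$. We keep two conditions of Li and Shao (2015):

(C1) every component of $\boldsymbol\mu_1$ and $\boldsymbol\mu_2$ lies in $[-M,M]$;

(C2) every eigenvalue of $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ lies in $[m,M]$, where $m>0$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $M$, and may change from line to line. The training sample is $\{\boldsymbol x_{ki}: i\le n_k,\ k=1,2\}$, with $n=n_1+n_2$ and $n_0=\min(n_1,n_2)\ge4$. Misclassification rates are averaged over the training sample.

A rule, possibly randomized, is *invariant* if it is unchanged when the variables are permuted, and when all $n+1$ values of any one variable undergo a common map $z\mapsto az+b$ with $a\ne0$. The classical and diagonal QDA are invariant, as is the rule of Li and Shao applied to standardized data. Let

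$$R^*=\text{the smallest misclassification rate of an invariant rule.}$$

The minimizing rule may be tailored to the two populations, so lower bounds on $R^*$ hold however a rule is tuned.

By invariance, we may take $\boldsymbol\mu_1=\boldsymbol 0$ and give class 1 unit variances. Let variable $j$ have mean $\delta_j$ and variance $1+\epsilon_j$ in class 2. After changing $m<1<M$, we have $|\delta_j|\le M$, and (C2) holds for both covariance matrices and both correlation matrices $(\rho_{kij})$. Put

$$d_{ij}=\rho_{2ij}-\rho_{1ij},\qquad r_{ij}=\max_k|\rho_{kij}|,\qquad \omega_2=\frac1p\sum_{i\ne j}d_{ij}^2,\qquad \omega_4=\frac1p\sum_{i\ne j}d_{ij}^4,$$

$$\zeta=p^{-1/2}\Big(\Big|\sum_j\epsilon_j\Big|+\sum_j\epsilon_j^2+\sum_j\delta_j^2\Big).$$

The *reduced model* has the same correlations, with all $\delta_j=\epsilon_j=0$.

Let $\boldsymbol O$ be an $n\times(n+1)$ matrix whose rows are orthonormal and orthogonal to $(1,\ldots,1)$. Let $W_j\in\mathbb R^n$ be $\boldsymbol O$ times the vector of the $n+1$ values of variable $j$. When $\boldsymbol x$ is from class $k$, let $\boldsymbol\chi_k\in\{0,1\}^{n+1}$ mark the observations from class 2. Then

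$$EW_j=\delta_j\boldsymbol b_k,\qquad \mathrm{Cov}(W_j)=\boldsymbol I+\epsilon_j\boldsymbol E_k,$$

where $\boldsymbol b_k=\boldsymbol O\boldsymbol\chi_k$ and $\boldsymbol E_k=\boldsymbol O\,\mathrm{diag}(\boldsymbol\chi_k)\boldsymbol O'$. Here $|\boldsymbol b_k|\le\sqrt n$ and $\boldsymbol 0\le\boldsymbol E_k\le\boldsymbol I$. The covariance matrix of $(W_1,\ldots,W_p)$ satisfies (C2).

Let $U_j=\pm W_j/|W_j|$ be the axis through $W_j$. Invariant rules are exactly those that depend on the data through the unordered list $\mathcal U=\{U_1,\ldots,U_p\}$. If $\mathcal P_k$ is the law of $\mathcal U$ when $\boldsymbol x$ is from class $k$, then

$$R^*=\tfrac12-\tfrac14\|\mathcal P_1-\mathcal P_2\|_{TV}.\tag{2.1}$$

Let $Q$ be the uniform law on axes, and let $\mathcal H$ be the space of mean zero functions in $L^2(Q)$. We regard these as even functions on the sphere. Define the empirical process

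$$G(f)=p^{-1/2}\sum_jf(U_j),\qquad f\in\mathcal H .$$

Let $q_{kj}$ be the $Q$-density of the axis through $N(\delta_j\boldsymbol b_k,\boldsymbol I+\epsilon_j\boldsymbol E_k)$. Let $q_{kij}$ be the $(Q\otimes Q)$-density of the axes through two standard normal vectors with cross-covariance $\rho_{1ij}\boldsymbol I+d_{ij}\boldsymbol E_k$. Identifying kernels with integral operators, set

$$a_k=\frac1{\sqrt p}\sum_j(q_{kj}-1),\qquad V_k=I+\frac1p\sum_{i\ne j}(q_{kij}-1).\tag{2.2}$$

Thus $a_k$ is the mean of $G$, and $V_k$ is its covariance in the reduced model. The following is a variant of a standard Hermite bound (see Arcones (1994)).

**Lemma 1.** *Let $Z_1,\ldots,Z_p$ be jointly normal vectors whose joint covariance matrix has condition number at most $\kappa$. For square integrable functions $F_j$ with values in a Hilbert space,*

$$\kappa^{-1}\sum_j\mathrm{Var}\,F_j(Z_j)\le\mathrm{Var}\sum_jF_j(Z_j)\le\kappa\sum_j\mathrm{Var}\,F_j(Z_j).$$

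In particular, $cI\le V_k\le CI$. Let $N(a_k,V_k)$ be the law of the Gaussian process on $\mathcal H$ with this mean and covariance, and define

$$R_G=\tfrac12-\tfrac14\|N(a_1,V_1)-N(a_2,V_2)\|_{TV},\qquad A=\|a_1-a_2\|,\qquad H=\|V_1-V_2\|_F .$$

For two normal laws with covariances between $cI$ and $CI$, the closed form of the Hellinger affinity $\alpha$ gives $-\log\alpha\asymp\|a-a'\|^2+\|V-V'\|_F^2$, uniformly in the dimension. The Bayes rate lies between $\alpha^2/4$ and $\alpha/2$, and the total variation norm is at most $2(1-\alpha^2)^{1/2}$. Hence

$$\tfrac14e^{-C(A^2+H^2)}\le R_G\le\tfrac12e^{-c(A^2+H^2)},\tag{2.3}$$

$$\|N(a,V)-N(a',V')\|_{TV}\le C(\|a-a'\|+\|V-V'\|_F).\tag{2.4}$$

For (2.4) it is enough that $cI\le V\le CI$, since the bound is trivial unless $V'$ is close to $V$.

**Lemma 2.** *Under* (C1)–(C2), *$c\zeta\le A\le C^n\zeta$. Moreover, one invariant rule, which uses no parameters and is built from sums of single-variable statistics, has misclassification rate at most $C/\zeta^2$.*

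**Lemma 3.** *Under* (C2), *for all $n$ and $p$,*

$$\frac{c\sqrt{n_0}}p\sum_{i\ne j}d_{ij}^2\,e^{cn_0d_{ij}^2}\le H\le\frac{C\sqrt n}p\sum_{i\ne j}|d_{ij}|\,r_{ij}\,e^{Cnr_{ij}^2}.\tag{2.5}$$

*Consequently,*

$$c\sqrt{n_0}\,\omega_2\,e^{cn_0\omega_4}\le H\le C\sqrt{n\omega_2}+C^n\omega_4^{1/4}.\tag{2.6}$$

## 3. The Optimal Rate and a Thresholding Rule

**Theorem 1.** *Suppose that* (C1)–(C2) *hold.*

(i) *For all $p$ and all $n_1,n_2\ge4$,*

$$|R^*-R_G|\le C^np^{-c}.\tag{3.1}$$

(ii) *There are two Markov kernels, depending only on $n,p,m,M$, with the following property. If $\zeta\le p^c$, then for $k=1,2$ the first carries $\mathcal P_k$ to $N(a_k,V_k)$ and the second carries $N(a_k,V_k)$ to $\mathcal P_k$, each up to $C^np^{-c}$ in total variation.*

The error in (3.1) is polynomially small in $p$ when $n$ is at most a small multiple of $\log p$.

**Theorem 2.** *Suppose that* (C1)–(C2) *hold, $p\to\infty$, and $n=o(\log p)$.*

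(i) *$R^*\to0$ if and only if $A+H\to\infty$, and $R^*\to1/2$ if and only if $A+H\to0$.*

(ii) *If $n$ is bounded, then $R^*\to0$ if and only if $\zeta\to\infty$, in which case the rate of the rule in Lemma 2 tends to $0$. Also, $R^*\to1/2$ if and only if $\zeta+\omega_2\to0$.*

(iii) *If $\zeta+\omega_2\le p^{-a}$ for a fixed $a>0$, then $R^*\to1/2$.*

We now turn to sparsity. By (C2), $\omega_2\le C$. When $\omega_2$ stays away from zero, $\omega_4$ does so exactly when a fixed share of $\sum d_{ij}^2$ is carried by $O(p)$ entries. In this sense $\omega_4$ measures the sparse part of the difference.

**Theorem 3.** *Take a sequence of pairs of populations satisfying* (C1)–(C2), *with $\zeta\to0$ and $\liminf\omega_2>0$. Fix $n_1,n_2$, and let $R^*_\infty$ be any limit point of $R^*$ as $p\to\infty$.*

(i) *If $\omega_4\to0$, then $e^{-Cn}\le R^*_\infty\le e^{-cn_0}$.*

(ii) *If $\liminf\omega_4>0$, then $\exp(-e^{Cn})\le R^*_\infty\le\exp(-ce^{cn_0})$.*

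*Here $c$ also depends on the positive lower limits, but not on $n_1,n_2$.*

The decay in (ii) is attained by thresholding. Set aside two observations $\boldsymbol y_k,\tilde{\boldsymbol y}_k$ from each class. From the rest of class $k$, form $N=\lfloor n_0/2\rfloor-1$ disjoint pairs, and let $\boldsymbol s_{kl}$ be the vector of signs of the difference in the $l$th pair. For $t\ge0$, let $\hat{\boldsymbol\Theta}$ be obtained from

$$\tilde{\boldsymbol\Theta}=N^{-1}\sum_{l=1}^N(\boldsymbol s_{2l}\boldsymbol s_{2l}'-\boldsymbol s_{1l}\boldsymbol s_{1l}')$$

by applying $z\mapsto\mathrm{sign}(z)(|z|-t/4)_+$ to each entry. With $F(\boldsymbol z)=\mathrm{sign}(\boldsymbol z)'\hat{\boldsymbol\Theta}\,\mathrm{sign}(\boldsymbol z)$, assign $\boldsymbol x$ to class 2 when

$$\Xi=F(\boldsymbol x-\boldsymbol y_1)+F(\boldsymbol x-\boldsymbol y_2)-F(\boldsymbol y_1-\boldsymbol y_2)-\tfrac12\sum_{k=1}^2F(\boldsymbol y_k-\tilde{\boldsymbol y}_k)>0.\tag{3.2}$$

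This rule is invariant. Denote its rate by $R_t$, and put $D^2=\sum d_{ij}^2$ and $D_t^2=\sum d_{ij}^2I(|d_{ij}|\ge t)$.

**Theorem 4.** *Suppose that* (C2) *holds and $\boldsymbol\mu_1=\boldsymbol\mu_2$.*

(i) *For all $n$, $p$ and $t$,* $\ R_t\le C\,(D^2+n_0^{-1}p^2e^{-cn_0t^2})/D_t^4$.

(ii) *If all $\epsilon_j=0$, $n_1,n_2,t$ are fixed, and $\liminf D_t^2/p\ge w>0$, then*

$$\limsup_{p\to\infty}R_t\le C\exp(-cw\,e^{cn_0t^2}).$$

Since $D_t^2/p\ge(\omega_4-t^2\omega_2)/4$, the condition on $D_t$ in (ii) holds for every small fixed $t>0$ when $\liminf\omega_4>0$.

(1) *What the optimal rate depends on.*

By (2.2), $R_G$ is a function of the unordered lists $\{(\delta_j,\epsilon_j)\}$ and $\{(\rho_{1ij},\rho_{2ij})\}$. For example, take equal means and variances and $\boldsymbol\Sigma_1=\boldsymbol I$. Placing correlations $1/4$ along one cycle of length $p$, or on $p/3$ disjoint triangles, gives the same $R_G$. When $\zeta\le p^c$, the proof shows that $R_G$ is attained, up to the error in (3.1), by a QDA applied to finitely many slightly perturbed spherical harmonic moments of $\mathcal U$. That rule uses $a_k$ and $V_k$. We do not claim that the exact value $R_G$ is attainable without knowing them.

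(2) *Random guessing.*

The negative example of Li and Shao concerns one plug-in rule, while Theorem 2(iii) concerns all invariant rules. For instance, with equal marginals and $D^2=p^{1-a}$, $0<a<1$, we have $R_B\le\exp(-cp^{1-a})$. Yet no invariant rule beats guessing in the limit when $n=o(\log p)$.

(3) *Sparsity conditions.*

Suppose that the marginals are equal and $n_1\asymp n_2$. The sparsity measure of Li and Shao is then, up to constants, $c_{1p}=\sum|d_{ij}|^\eta$ with $0\le\eta<1$. For $t=\{D^2/(2c_{1p})\}^{1/(2-\eta)}$ we have $D_t^2\ge D^2/2$. So $R_t\to0$ if

$$D\to\infty\quad\text{and}\quad \sqrt n\,D^2e^{cnt^2}/p\to\infty.\tag{3.3}$$

The hypotheses of their Theorem 1(ii) imply (3.3). So do those of their Theorem 3(ii), which force $nt^2/\log p\to\infty$. Condition (3.3) needs neither sparse $\boldsymbol\Sigma_k$ nor $\log p=o(n)$. Conversely, let $n=o(\log p)$ and $\boldsymbol\Sigma_1=\boldsymbol I$, and let the nonzero $d_{ij}$ have equal absolute values. By (2.5) and Theorem 2, (3.3) with a larger constant in the exponent is then necessary for $R^*\to0$.

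## 4. Examples

### 4.1. Two problems with the same Bayes rate

Let $p-1$ be a prime congruent to 1 modulo 4. Take zero means, $\boldsymbol\Sigma_1=\boldsymbol I$ and $\boldsymbol\Sigma_2=\boldsymbol I+\boldsymbol K/2$. Let $\boldsymbol K$ be either the adjacency matrix of a perfect matching, or a Paley conference matrix divided by $\sqrt{p-1}$. Both choices are symmetric and orthogonal with zero diagonal. The two problems therefore differ by an orthogonal transformation, and have the same $R_B$ and $\omega_2=1/4$.

In the first problem $\omega_4=1/16$, and the limiting optimal rate is doubly exponentially small in $n_0$. In the second $\omega_4\to0$, and no invariant rule has a limiting rate below $e^{-Cn}$.

### 4.2. The logarithmic range cannot be extended

Take zero means and $\boldsymbol\Sigma_1=\boldsymbol I$. Let $\boldsymbol\Sigma_2$ differ from $\boldsymbol I$ only by a correlation $1/2$ between the first two variables. Then $R^*\ge R_B$, a positive constant. By (2.5), $H\ge ce^{cn_0}/p$. If $n_1=n_2$ is a large multiple of $\log p$, then $R_G\to0$, so $R^*-R_G$ does not tend to zero.

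## References

Aoshima, M. and Yata, K. (2019). High-dimensional quadratic classifiers in non-sparse settings. *Methodol. Comput. Appl. Probab.* **21**, 663-682.

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22**, 2242-2274.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* **131**, 528-552.

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology, CRYPTO 2019*.

Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46**, 3422-3450.

Bickel, P. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10**, 989-1010.

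Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* **13**, 425-441.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**, 1537-1568.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Phil. Trans. R. Soc. A* **367**, 4449-4470.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. Roy. Statist. Soc. Ser. B* **67**, 427-444.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Phil. Trans. R. Soc. A* **367**, 4427-4448.

Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* **19**.

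Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kim, T., Ahn, J. and Jung, S. (2022). Optimal test-data piling in HDLSS classification with covariance heterogeneity. arXiv:2211.15562.

Li, Q. and Shao, J. (2015). Sparse quadratic discriminant analysis for high dimensional data. *Statist. Sinica* **25**, 457-473.

Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* **257**, 593-609.

Roos, B. (2002). Multinomial and Krawtchouk approximations to the generalized multinomial distribution. *Theory Probab. Appl.* **46**, 103-117.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. *J. Mach. Learn. Res.* **23**.

Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* **39**, 1241-1265.

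Shvets, A. (2026). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

Wang, W., Wu, J. and Yao, Z. (2021). High dimensional quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.

## Supplement: Proofs

We write $x\lesssim y$ for $x\le C^ny$.

### S1. Proof of Lemma 1

By expanding in an orthonormal basis, we may assume that the $F_j$ are real. Standardize each $Z_j$. The joint covariance $\Gamma$ then has identity diagonal blocks and spectrum in $[1/\kappa,\kappa]$. If $F_{jr}$ is the symmetric tensor of normalized Hermite coefficients of $F_j$ of order $r$, then

$$\mathrm{Cov}\{F_i(Z_i),F_j(Z_j)\}=\sum_{r\ge1}\langle F_{ir},\Gamma_{ij}^{\otimes r}F_{jr}\rangle.\tag{S.1}$$

The block matrix $\kappa I-(\Gamma_{ij}^{\otimes r})_{i,j}$ is a principal submatrix of $(\kappa I-\Gamma)\otimes\Gamma^{\otimes(r-1)}$, so it is nonnegative definite. This gives the upper bound. The same argument with $\Gamma-I/\kappa$ gives the lower bound. ∎

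### S2. A conditionally independent representation

Fix the class $k$ of $\boldsymbol x$ and put $\sigma^2=m/2$. Write $W_j=Y_j+\sigma Z_j$, where the $Z_j$ are independent standard normal vectors and $Y=(Y_j)$ is an independent normal array. The covariance of $Y$ has spectrum in $[m/2,M]$. Given $Y$, the $U_j$ are independent with densities $g_{Y_j}$, where

$$g_y(u)=e^{-|y|^2/(2\sigma^2)}\,E\cosh(\varrho\,u'y/\sigma),\qquad\varrho^2\sim\chi^2_n.\tag{S.2}$$

Put $v_y=g_y-1\in\mathcal H$.

Let $Y^0_1,Y^0_2,\ldots$ be independent $N(0,(1-\sigma^2)I_n)$ vectors, independent of everything else. Then $Ev_{Y^0_1}=0$. The operator $T=E\,v_{Y_1^0}\otimes v_{Y_1^0}$ satisfies $0\le T\le(1-\sigma^2)I$, by (S.1) applied to $Y_1^0+\sigma Z_1$ and $Y_1^0+\sigma Z_2$. Its kernel is rotation invariant, so it preserves each space of spherical harmonics.

Let $\mathcal G$ be the set of normal laws on $\mathbb R^n$ with mean of length at most $M\sqrt n$ and covariance at most $MI$. Gaussian concentration gives $Ee^{s\varrho}\le e^{s\sqrt n+s^2/2}$ for $s\ge0$. Differentiate (S.2), bounding polynomial factors by $Ce^{|y|+\varrho}$. This gives

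$$g_y(u)\ge e^{-|y|^2/(2\sigma^2)},\qquad g_y(u)+|\nabla_yg_y(u)|+\|\nabla_y^2g_y(u)\|_2\lesssim e^{C\sqrt n|y|}.\tag{S.3}$$

Every fixed moment of the last expression is $\lesssim1$, uniformly over $\mathcal G$.

Let $\mathcal H_\ell\subset\mathcal H$ consist of the polynomials of degree at most $\ell$. Let $P$ be the orthogonal projection onto it, and $L\le2^{n+\ell}$ its dimension. By rotation invariance, an orthonormal basis $(\phi_a)$ satisfies $\sum_a\phi_a^2\equiv L$. Hence $\|f\|_\infty\le\sqrt L\|f\|$ on $\mathcal H_\ell$.

For $1<\lambda<2$, the terms of degree at least $\ell$ in the series of $\cosh z$ or $\sinh z$ have absolute sum at most $\lambda^{-\ell}e^{\lambda|z|}$. Truncating these series in (S.2) and in its gradient gives

$$\|(I-P)v_y\|+\|(I-P)\nabla_yv_y\|\lesssim\lambda^{-\ell}\exp\Big\{C\sqrt n|y|+\frac{(\lambda^2-1)|y|^2}{2\sigma^2}\Big\}.\tag{S.4}$$

Fix $\lambda$, depending only on $m$ and $M$, so close to 1 that the exponential has fourth moment $\lesssim1$ over $\mathcal G$.

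**Lemma 4.** *Let $F$ be a Hilbert-valued function with $F(-y,-\tilde y)=F(y,\tilde y)$. Suppose that $E\|F(Y_1^0,\tilde Y)\|^2\le K^2$ whenever $\tilde Y$ is independent of $Y_1^0$ and has law in $\mathcal G$. Then*

$$\bar F=p^{-1/2}\sum_j\{F(Y_j^0,Y_j)-EF(Y_1^0,Y_2^0)\}$$

*satisfies $\|E\bar F\|\le Cn\zeta K$ and $\mathrm{Var}\,\bar F\le CK^2$.*

*Proof.* The variance bound is Lemma 1. For the mean, let $\varphi(\delta,\epsilon)=EF(Y_1^0,\tilde Y)$ with $\tilde Y\sim N(\delta\boldsymbol b_k,(1-\sigma^2)\boldsymbol I+\epsilon\boldsymbol E_k)$, where $|\delta|\le M$ and $m\le1+\epsilon\le M$. Differentiating the normal density and using the Cauchy–Schwarz inequality bounds the first and second derivatives of $\varphi$ by $CnK$. Since $\varphi$ is even in $\delta$,

$$\|\varphi(\delta,\epsilon)-\varphi(0,0)-\epsilon\,\partial_\epsilon\varphi(0,0)\|\le CnK(\delta^2+\epsilon^2).$$

Summing over $(\delta_j,\epsilon_j)$ completes the proof. ∎

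### S3. Proof of Lemma 2

We have $a_k=p^{-1/2}\sum_jEv_{Y_j}$, so Lemma 4 gives $A\lesssim\zeta$.

For the lower bound, look at one variable, with parameters $(\delta,\epsilon)$ and class distribution functions $\Phi_1,\Phi_2$. Write $E_k$ for expectation when $\boldsymbol x$ is from class $k$. Let $f_1$ be the average of

$$I(x\le x_{11})\{I(x_{12}\le x_{11})-I(x_{21}\le x_{11})\}$$

and the same expression with all values negated. Let $f_2$ indicate that $x$ lies between $x_{11}$ and $x_{12}$. Both are functions of the axis $U$ and are bounded by 1.

First,

$$E_1f_1-E_2f_1=\int(\Phi_1-\Phi_2)^2d\Phi_1\ge c(\delta^2+\epsilon^2).$$

Indeed, on the compact parameter set the integral vanishes only at the origin, where its Hessian is positive definite.

Next, $E_2f_2$ is smooth and even in $\delta$. At $\delta=0$ it equals $\frac12-\pi^{-1}\arcsin\{(1+\epsilon)/(2+\epsilon)\}$. So $E_1f_2-E_2f_2=c_1\epsilon+O(\delta^2+\epsilon^2)$, with an absolute constant $c_1>0$.

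Let $\Lambda(\boldsymbol x)\in\mathbb R^2$ be $p^{-1/2}$ times the sum of $(f_1,f_2)$ over the variables. Its two class means are at distance at least $c\zeta$. Centering $f_1$ and $f_2$ under $Q$ now gives $A\ge c\zeta$.

Finally, assign $\boldsymbol x$ to the class $k$ that minimizes $|\Lambda(\boldsymbol x)-\Lambda(\boldsymbol x_{k3})|$. Each of the three vectors has variance at most $C$ by Lemma 1. Chebyshev's inequality bounds the error by $C/\zeta^2$. ∎

### S4. Stability of unordered samples

For signed measures on finite unordered lists of axes, let $*$ denote convolution under concatenation of lists. It is commutative and associative, and $\|\cdot\|_{TV}$ is submultiplicative. A function $\psi$ of $r$ axes is identified with the measure that $\psi\,dQ^{\otimes r}$ induces on lists of length $r$. Thus $w_1*\cdots*w_p$ is the law of the unordered list of independent draws from densities $w_1,\ldots,w_p$.

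**Lemma 5.** *Let $w_{jt}=1+v_{jt}$, $j\le p$, be probability densities that are continuously differentiable in $t\in[0,t_1]$ as elements of $L^2(Q)$. Suppose that, for each $t$, at least $p/2$ of them are bounded below by $\gamma\in(0,1)$. Then $\Pi_t=w_{1t}*\cdots*w_{pt}$ satisfies*

$$\begin{aligned}\|\Pi_{t_1}-\Pi_0\|_{TV}\le{}&\frac{C\sum_j(\|v_{j0}\|+\|v_{jt_1}\|)}{p\,(\gamma p)^{1/2}}\\&+C\int_0^{t_1}\Big\{\frac{\|\sum_j\dot v_{jt}\|}{(\gamma p)^{1/2}}+\frac{\|\frac d{dt}\sum_jv_{jt}\otimes v_{jt}\|}{\gamma p}+\frac{\sum_j\|\dot v_{jt}\|\|v_{jt}\|^2}{(\gamma p)^{3/2}}\Big\}dt,\end{aligned}$$

*where $C$ is an absolute constant.*

*Proof.* Drop $t$ from the notation, and let $\Pi_{-j}$ omit the $j$th factor. We first show that, for $\psi\in\mathcal H^{\otimes r}$ and $r\le3$,

$$\|\psi*\Pi\|_{TV}\le\|\psi*\Pi_{-j}\|_{TV}\le C\|\psi\|(\gamma p)^{-r/2}.\tag{S.5}$$

The density of $\psi*Q^{*b}$ relative to $Q^{*(b+r)}$ is the $U$-statistic whose kernel is the symmetrization of $\psi$. This kernel is completely degenerate, so

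$$\|\psi*Q^{*b}\|_{TV}\le\|\psi\|\binom{b+r}r^{-1/2}.$$

Some number $q\ge p/2-1$ of the factors of $\Pi_{-j}$ have the form $\gamma Q+(1-\gamma)\nu$, with $\nu$ a probability measure. So $\Pi_{-j}$ is a mixture of laws having a factor $Q^{*b}$, where $b$ is binomial$(q,\gamma)$. Since $E\binom{b+r}r^{-1}\le r!\{\gamma(q+1)\}^{-r}$, (S.5) follows.

Now $\dot\Pi=\sum_j\dot v_j*\Pi_{-j}$ and $Q*Q=(Q-v_j)*w_j+v_j*v_j$. This gives the exact identity

$$Q*Q*\dot\Pi=Q*\Big(\sum_j\dot v_j\Big)*\Pi-\frac12\Big(\frac d{dt}\sum_jv_j\otimes v_j\Big)*\Pi+\sum_j\dot v_j*v_j*v_j*\Pi_{-j}.$$

By (S.5), the integral term in the lemma bounds $\|Q*Q*(\Pi_{t_1}-\Pi_0)\|_{TV}$.

It remains to remove the two extra points. Let $\mathcal D$ be the Markov kernel that deletes a uniformly chosen point. Then

$$\mathcal D(Q*\Pi)=\Pi-\frac{\sum_jv_j*\Pi_{-j}}{p+1},\qquad\mathcal D(Q*Q*\Pi)=Q*\Pi-\frac{Q*\sum_jv_j*\Pi_{-j}}{p+2}.$$

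Therefore $\|\mathcal D^2(Q*Q*\Pi)-\Pi\|_{TV}\le Cp^{-1}(\gamma p)^{-1/2}\sum_j\|v_j\|$. Apply this at both endpoints, and use the fact that $\mathcal D$ contracts total variation. ∎

### S5. Proof of Theorem 1

Let $\beta>0$ be a small absolute constant, and put

$$B=p^\beta,\qquad\ell=\lceil\log B\rceil,\qquad\theta=\lambda^{-\ell},\qquad\tau=B^{-3}.$$

Call a quantity *negligible* if it is at most $C^np^{-c}$. Write $O_*(x)$ for a quantity bounded by $C^nB^{C_0}x$, where $C_0$ is absolute and does not depend on $\beta$. Only finitely many such bounds occur, so we can choose $\beta$ to make every $O_*(p^{-1/4})$ below negligible.

If $\zeta>\theta^{-1/2}$, then Lemma 2 and (2.3) show that $R^*$ and $R_G$ are both at most $C\theta$, and (i) holds. Assume from now on that $\zeta\le\theta^{-1/2}$, which covers the range in (ii). Then $L\lesssim B$, $1+\zeta\le CB$, and $(1+\zeta)\theta$ is negligible.

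Let $J$ be the restriction of $I-T$ to $\mathcal H_\ell$, so that $\sigma^2I\le J\le I$. Let $\mathbf G\in\mathcal H_\ell$ represent the restriction of $G$. For an array $y=(y_j)$, put

$$\Pi(y)=g_{y_1}*\cdots*g_{y_p},\qquad S(y)=p^{-1/2}\sum_jPv_{y_j}.$$

Thus $\mathcal P_k=E\,\Pi(Y)$ and $E(\mathbf G\mid Y)=S(Y)$. For $f\in\mathcal H_\ell$, let $\Pi_f(y)$ be the probability measure with density proportional to $e^{\langle f,\mathbf G\rangle}$ relative to $\Pi(y)$. Its factors are proportional to $g_{y_j}e^{f/\sqrt p}$.

**Step 1. Reduction to one exponential family.** We claim that, with $f=J^{-1}\{S(Y)-S(Y^0)\}$,

$$E\|\Pi(Y)-\Pi_f(Y^0)\|_{TV}\ \text{ is negligible.}\tag{S.6}$$

Let $Y_j^t=Y_j^0\cos t+Y_j\sin t$ for $0\le t\le\pi/2$, and write $v_j^t=v_{Y_j^t}$. The law of $Y_j^t$ is in $\mathcal G$. Define

$$X_1(t)=\frac{\|\sum_j\dot v_j^t\|}{\sqrt p},\qquad X_2(t)=\frac{\|(I-P)\sum_j\dot v_j^t\|}{\sqrt p},\qquad X_3(t)=\frac{\|\frac d{dt}\sum_jv_j^t\otimes v_j^t\|}{\sqrt p}.$$

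Each summand is an even function of $(Y_j^0,Y_j)$. It has mean zero if $Y_j$ is replaced by an independent copy of $Y_j^0$, because the law of $Y_j^t$ then does not depend on $t$. Lemma 4, (S.3) and (S.4) give, uniformly in $t$,

$$EX_1^2+EX_3^2\lesssim(1+\zeta)^2,\qquad EX_2^2\lesssim(1+\zeta)^2\theta^2.\tag{S.7}$$

Also, all fixed moments of $\|v_j^t\|$ and $\|\dot v_j^t\|$ are $\lesssim1$.

Let $\mathcal J=\{j:|Y_j^0|^2+|Y_j|^2\le C_1n\}$, with $C_1$ so large that each index belongs to $\mathcal J$ with probability at least $3/4$. For $j\in\mathcal J$ and all $t$, we have $g_{Y_j^t}\ge2\gamma$, where $2\gamma=e^{-C_1n/(2\sigma^2)}$. Let $\mathcal E$ be the event that $|\mathcal J|\ge p/2$ and $\int X_1dt\le B^2$. Lemma 1, Chebyshev's inequality and (S.7) give $\Pr(\mathcal E^c)\lesssim1/B$.

On $\mathcal E$, put

$$h_t=\sqrt p\,\{S(Y)-S(Y^t)\}/|\mathcal J|.$$

Then $\|h_t\|\le2B^2/\sqrt p$, $\|\dot h_t\|\le2X_1(t)/\sqrt p$, and $\|f\|\le B^2/\sigma^2$. So $\|h_t\|_\infty/\gamma$ and $\|f\|_\infty/\sqrt p$ have deterministic bounds of order $O_*(p^{-1/2})$. We may assume that these bounds are below $1/4$, since otherwise the theorem is trivial. We apply Lemma 5 twice on $\mathcal E$, conditionally on $(Y^0,Y)$.

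*First path.* Take $w_{jt}=g_{Y_j^t}+I(j\in\mathcal J)h_t$. These are probability densities, they are at least $\gamma$ for $j\in\mathcal J$, and their convolution at $t=\pi/2$ is $\Pi(Y)$. The three numerators in the integral of Lemma 5 are bounded as follows.

- The correction $h_t$ cancels the part of the derivative in $\mathcal H_\ell$, so $\|\sum_j\dot w_{jt}\|=\sqrt pX_2(t)$.
- The second numerator is at most $\sqrt pX_3+2\sum_j\{\|\dot v_j^t\|\|h_t\|+(\|v_j^t\|+\|h_t\|)\|\dot h_t\|\}$. Its expectation on $\mathcal E$ is $O_*(\sqrt p)$ by the Cauchy–Schwarz inequality.
- The third numerator has expectation $O_*(p)$ on $\mathcal E$, in the same way.

The endpoint term has expectation $O_*(p^{-1/2})$. Since $1/\gamma\lesssim1$, the expected distance along this path is at most $C^n(1+\zeta)\theta+O_*(p^{-1/2})$.

*Second path.* Write $g_j=g_{Y_j^0}$, and let $\tilde g_j$ be the density proportional to $g_je^{f/\sqrt p}$. Join $w_{j0}$ to $\tilde g_j$ by a straight line. Both ends are at least $\gamma$ for $j\in\mathcal J$. Pointwise,

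$$\tilde g_j=g_j+p^{-1/2}g_j\,(f-\langle g_j,f\rangle)+O_*(p^{-1})\,g_j .$$

So the velocities satisfy $\|\tilde g_j-w_{j0}\|=O_*(p^{-1/2})\|g_j\|$. It follows that the endpoint term, and the second and third integrands in Lemma 5, have expectation $O_*(p^{-1/2})$ on $\mathcal E$.

For the first integrand, note that $|\mathcal J|h_0=\sqrt p\,(f-Tf)$ and $Tf=E(g_1\otimes g_1)f$. Hence

$$\begin{aligned}\Big\|\sum_j(\tilde g_j-w_{j0})\Big\|\le{}&\frac{\|f\|_\infty}{\sqrt p}\Big\{\Big\|\sum_j(g_j-1)\Big\|+\Big\|\sum_j(g_j\otimes g_j-Eg_j\otimes g_j)\Big\|\Big\}\\&+O_*(p^{-1})\sum_j\|g_j\|.\end{aligned}$$

The $g_j$ are independent and identically distributed, and $\|f\|_\infty=O_*(1)$ on $\mathcal E$. So the right side has expectation $O_*(1)$ on $\mathcal E$. This path therefore contributes $O_*(p^{-1/2})$, and (S.6) follows.

**Step 2. Normal approximation.** For a law $\Pi$ of lists of length $p$, let $\mathcal L(\Pi)$ be the law of $\mathbf G+\tau\xi$, where $\xi$ is an independent standard normal vector in $\mathcal H_\ell$.

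Given $Y$, $\mathbf G$ is a sum of $p$ independent vectors of length $(L/p)^{1/2}$. Call its conditional covariance $J_Y$. Lemma 4, applied to each entry, gives $E\|J_Y-J\|_F=O_*(p^{-1/2})$.

A function bounded by 1, after convolution with $N(0,\tau^2I)$, has third directional derivatives bounded by $C\tau^{-3}$. Lindeberg's replacement argument therefore gives

$$\|\mathcal L(\Pi(Y))-N(S(Y),J_Y+\tau^2I)\|_{TV}\le C\tau^{-3}L^{3/2}p^{-1/2}.$$

Since $\tau^2\sqrt L$ is negligible, (2.4) shows that

$$E\|\mathcal L(\Pi(Y))-N(S(Y),J)\|_{TV}\ \text{ is negligible.}\tag{S.8}$$

Let $\nu_k=E\,N(S(Y),J)$. To show that this mixture is nearly normal, we use Theorem 7.1 of Nourdin, Peccati, and Reinert (2009). It states that if $(F_1,\ldots,F_L)$ is a smooth centered function of a standard normal vector, with finite fourth moments and nonsingular covariance $\Gamma$, then its Wasserstein-1 distance from $N(0,\Gamma)$ is at most an absolute constant times

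$$\|\Gamma^{-1}\|_2\|\Gamma\|_2^{1/2}\sum_a(E\|\nabla^2F_a\|_2^4)^{1/4}\sum_a(E|\nabla F_a|^4)^{1/4}.$$

Write $Y$ as an affine function of a standard normal vector. The coordinate $S_a=p^{-1/2}\sum_j\langle g_{Y_j},\phi_a\rangle$ has a block diagonal Hessian in $Y$. By (S.3), $E|\nabla S_a|^4\lesssim1$ and

$$E\|\nabla^2S_a\|_2^4\le Cp^{-2}\sum_jE\|\nabla^2\langle g_{Y_j},\phi_a\rangle\|_2^4\lesssim p^{-1}.$$

Apply the cited theorem to $S(Y)-ES(Y)$ plus an independent $N(0,J/2)$ vector. The Wasserstein distance is $O_*(p^{-1/4})$. Convolving with a second $N(0,J/2)$ converts this into total variation, at the cost of a factor $C/\sigma$. Thus

$$\|\nu_k-N(Pa_k,\mathrm{Cov}\,S(Y)+J)\|_{TV}=O_*(p^{-1/4}).\tag{S.9}$$

By (S.8), $\mathcal L(\mathcal P_k)$ is at negligible distance from $\nu_k$.

**Step 3. Reconstruction of the list.** For $z\in\mathcal H_\ell$, let $\mathcal K_{y}(z,\cdot)$ be the probability measure obtained by reweighting $\Pi(y)$ by $\exp\{-\|z-\mathbf G\|^2/(2\tau^2)\}$.

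Suppose that $\mathcal U\sim\Pi_f(y)$ and, independently, $\xi\sim N(\tau f,I)$. The joint density relative to the case $f=0$ is proportional to $e^{\langle f,\mathbf G+\tau\xi\rangle}$. So, for every $f$, $\mathcal K_y$ is the conditional law of $\mathcal U$ given $\mathbf G+\tau\xi$. Centering $\xi$ changes its law by at most $C\tau\|f\|$. Therefore

$$\|\Pi_f(y)-\mathcal K_y\mathcal L(\Pi_f(y))\|_{TV}\le C\tau\|f\|.$$

For the $f$ of Step 1, the right side is at most $C/B$ on $\mathcal E$. Together with (S.6) and (S.8), this shows that $E\|\Pi(Y)-\mathcal K_{Y^0}N(S(Y),J)\|_{TV}$ is negligible.

Since $Y^0$ and $Y$ are independent, averaging shows that $\|\mathcal P_k-\mathcal K\nu_k\|_{TV}$ is negligible, where $\mathcal K=E\mathcal K_{Y^0}$. This kernel depends neither on $k$ nor on the populations.

**Step 4. Identification of the parameters.** We have $\mathrm{Cov}\,\mathbf G=\mathrm{Cov}\,S(Y)+EJ_Y$. So the covariance in (S.9) is within $O_*(p^{-1/2})$ of $\mathrm{Cov}\,\mathbf G$ in Frobenius norm.

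Couple the data with the reduced model by standardizing the class 2 values of each variable, and mark the resulting quantities by $\circ$. Then $E|W_j-W_j^\circ|^4\le Cn^2(\delta_j^2+\epsilon_j^2)^2$. Also $E|W_j^\circ|^{-4}\le Cn^{-2}$, since $n\ge8$. The corresponding unit vectors are at distance at most $2|W_j-W_j^\circ|/|W_j^\circ|$, which has mean square at most $C(\delta_j^2+\epsilon_j^2)$. By Bernstein's inequality on great circles, $\phi_a$ has Lipschitz constant at most $C\ell\sqrt L$. Lemma 1, applied to the standardized data, gives

$$\mathrm{Var}\{G(\phi_a)-G^\circ(\phi_a)\}\le C\ell^2L\,\zeta p^{-1/2}.$$

Hence $\|\mathrm{Cov}\,\mathbf G-PV_kP\|_F=O_*(p^{-1/4})$. By (2.4) and (S.9), $\nu_k$ is at negligible distance from $N(Pa_k,PV_kP)$.

It remains to treat the complement of $\mathcal H_\ell$. Lemma 4 and (S.4) give $\|(I-P)a_k\|\lesssim\zeta\theta$. In the reduced model, conditioning on $Y$ gives

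$$V_k-I=\mathrm{Cov}\Big(p^{-1/2}\sum_jv_{Y_j}\Big)-T.$$

Lemma 1, (S.3), (S.4) and the Cauchy–Schwarz inequality then give $\|(I-P)(V_k-I)\|_F\lesssim\theta$. By (2.4), $N(a_k,V_k)$ is at negligible distance from the product of $\nu_k$ and a standard white noise on the complement of $\mathcal H_\ell$.

The first kernel in (ii) forms $\mathbf G+\tau\xi$ and appends this white noise. The second restricts the process to $\mathcal H_\ell$ and applies $\mathcal K$. Markov kernels contract total variation, so (i) follows from (2.1). ∎

### S6. Proof of Theorem 4

We first record three facts. The matrix $\boldsymbol\Theta=E\tilde{\boldsymbol\Theta}$ has entries $(2/\pi)(\arcsin\rho_{2ij}-\arcsin\rho_{1ij})$. So $\Theta_{ij}$ has the sign of $d_{ij}$, and $(2/\pi)|d_{ij}|\le|\Theta_{ij}|\le C|d_{ij}|$.

*Mean.* Each $\tilde\Theta_{ij}$ is a rescaled difference of independent binomial variables. It is symmetric when $d_{ij}=0$, and stochastically increasing in $\rho_{2ij}$. The threshold function is odd and nondecreasing, and moves its argument by at most $t/4$. Hence

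$$\mathrm{sign}(d_{ij})\,E\hat\Theta_{ij}\ge\tfrac13|d_{ij}|\,I(|d_{ij}|\ge t).\tag{S.10}$$

*Second moment.* We have $|\hat\Theta_{ij}|\le|\Theta_{ij}|+(|\tilde\Theta_{ij}-\Theta_{ij}|-t/4)_+$. Hoeffding's inequality gives

$$E\hat\Theta_{ij}^2\le Cd_{ij}^2+Cn_0^{-1}e^{-cn_0t^2}.\tag{S.11}$$

*Quadratic forms in signs.* Let $\boldsymbol s$ be the sign vector of a centered normal vector whose covariance has spectrum in $[2m,2M]$. For symmetric $\boldsymbol K$ with zero diagonal,

$$\mathrm{Var}(\boldsymbol s'\boldsymbol K\boldsymbol s)\le C\|\boldsymbol K\|_F^2.\tag{S.12}$$

To prove this, split off independent noise of variance $m$, as in Barber and Kolar (2018). Given the remaining normal vector, the signs are independent. Their conditional mean $\bar{\boldsymbol s}$ is a coordinatewise odd Lipschitz function of that vector. So $E\bar{\boldsymbol s}=\boldsymbol 0$, and $E|\boldsymbol K\bar{\boldsymbol s}|^2\le C\|\boldsymbol K\|_F^2$ by Lemma 1. The conditional variance of $\boldsymbol s'\boldsymbol K\boldsymbol s$ is at most $2\|\boldsymbol K\|_F^2+4|\boldsymbol K\bar{\boldsymbol s}|^2$. Its conditional mean $\bar{\boldsymbol s}'\boldsymbol K\bar{\boldsymbol s}$ has variance at most $CE|\boldsymbol K\bar{\boldsymbol s}|^2$, by the Gaussian Poincaré inequality. This proves (S.12).

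(i) When $\boldsymbol x$ is from class $k$, (3.2) gives $E(\Xi\mid\hat{\boldsymbol\Theta})=(-1)^k\mathrm{tr}(\hat{\boldsymbol\Theta}\boldsymbol\Theta)/2$. By (S.10), $(-1)^kE\Xi\ge cD_t^2$. By (S.11) and (S.12),

$$E\,\mathrm{Var}(\Xi\mid\hat{\boldsymbol\Theta})\le C(D^2+n_0^{-1}p^2e^{-cn_0t^2}).$$

Now fix all but one, say $\boldsymbol s$, of the $2N$ sign vectors. Since $s_is_j$ takes two values, $\hat\Theta_{ij}$ is an affine function of $s_is_j$, with slope at most $1/N$ in absolute value. The Efron–Stein inequality and (S.12) give $\mathrm{Var}\,\mathrm{tr}(\hat{\boldsymbol\Theta}\boldsymbol\Theta)\le CD^2/N$. Chebyshev's inequality proves (i).

(ii) Write $\Xi=\sum_{i\ne j}\psi(U_i,U_j)$. The symmetric kernel $\psi$ has finite rank, because it depends only on the orderings of the values of the two variables. It lies in $\mathcal H\otimes\mathcal H$, because under $Q$ the signs appearing in (3.2) are centered and independent of those used in $\hat{\boldsymbol\Theta}$. By (S.11) for two independent variables, $\|\psi\|\le Ce^{-cn_0t^2}$. A spectral decomposition with bounded orthonormal $f_l\in\mathcal H$ gives

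$$\Xi/p=\sum_l\lambda_l\Big\{G(f_l)^2-p^{-1}\sum_jf_l(U_j)^2\Big\},\qquad\sum_l\lambda_l^2=\|\psi\|^2 .$$

The inner averages have mean 1, and converge to 1 in probability by Lemma 1. Also $EG(f_l-Pf_l)^2\le C\|f_l-Pf_l\|^2\to0$, and $\tau\to0$. By Steps 2 and 4 of S5, the vector $(G(f_l))_l$ is therefore asymptotically centered normal along any subsequence on which its covariance converges. That covariance is at most $CI$.

So $(\Xi-E\Xi)/p$ converges along such a subsequence to a centered Gaussian quadratic form with standard deviation at most $C\|\psi\|$. Such a form has absolute value at least $u$ with probability at most $Ce^{-cu/\|\psi\|}$. Since $\liminf(-1)^kE\Xi/p\ge cw$, (ii) follows. ∎

### S7. Proof of Lemma 3

*Lower bound.* Work in the reduced model. Let $\psi(U_i,U_j)=\hat\Theta_{ij}s_is_j$, where $\boldsymbol s=\mathrm{sign}(\boldsymbol x-\boldsymbol y_1)$. Then

$$\int\psi\,(q_{2ij}-q_{1ij})\,dQ^{\otimes2}=\frac2\pi\Big(\arcsin\frac{\rho_{1ij}+\rho_{2ij}}2-\arcsin\rho_{1ij}\Big)E\hat\Theta_{ij}.$$

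By (S.10), this is at least $cd_{ij}^2I(|d_{ij}|\ge t)$. By (S.11), $\|\psi\|^2\le Cn_0^{-1}e^{-cn_0t^2}$. Summing over pairs and using the Cauchy–Schwarz inequality gives, for a constant $c_2>0$,

$$D_t^2\le CpHn_0^{-1/2}e^{-c_2n_0t^2},\qquad t\ge0 .$$

With $t_l=(l/n_0)^{1/2}$, it follows that

$$\sum_{i\ne j}d_{ij}^2e^{c_2n_0d_{ij}^2/2}\le\sum_{l\ge0}e^{c_2(l+1)/2}D_{t_l}^2\le CpHn_0^{-1/2}.$$

*Upper bound.* Fix $i\ne j$ and put $\Gamma_k=\rho_{1ij}\boldsymbol I+d_{ij}\boldsymbol E_k$. Then $\|\Gamma_k\|_2\le r_{ij}\le\bar\rho$, where $\bar\rho=1-m$. Also $\Gamma_2-\Gamma_1=d_{ij}\boldsymbol o\boldsymbol o'$, where $\boldsymbol o$ is the column of $\boldsymbol O$ belonging to $\boldsymbol x$, and $|\boldsymbol o|\le1$.

Functions in $\mathcal H$ are even and centered. By (S.1), the operator $q_{2ij}-q_{1ij}$ is therefore a compression of the direct sum, over $s\ge1$, of the operators $\Gamma_2^{\otimes(s+1)}-\Gamma_1^{\otimes(s+1)}$ on symmetric tensors. The $s$th of these has norm at most $(s+1)|d_{ij}|r_{ij}^s$. It vanishes on symmetric tensors over $\boldsymbol o^\perp$, so its rank is at most $\binom{n+s-1}s$. Since $(s+1)^2\le C\bar\rho^{-s}$,

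$$\|q_{2ij}-q_{1ij}\|^2\le Cd_{ij}^2\{(1-r_{ij}^2/\bar\rho)^{-n}-1\}\le Cn\,d_{ij}^2r_{ij}^2e^{Cnr_{ij}^2}.$$

The triangle inequality completes the proof of (2.5).

*Proof of (2.6).* The lower bound follows from Jensen's inequality with weights proportional to $d_{ij}^2$, and $\omega_2\le C$. For the upper bound, use $e^{Cnr^2}\le1+r^2e^{Cn}$ for $r\le1$, and $\sum_{i\ne j}r_{ij}^2\le2M^2p$. Hölder's inequality then gives $\sum|d_{ij}|r_{ij}\le Cp\,\omega_2^{1/2}$ and $\sum|d_{ij}|r_{ij}^3\le Cp\,\omega_4^{1/4}$. ∎

### S8. Proofs of Theorems 2 and 3

In both theorems, $R^*-R_G\to0$ by Theorem 1. Theorem 2(i) then follows from (2.3) and (2.4).

Note that $\omega_4\le4\omega_2\le C$. For bounded $n$, Lemma 2 gives $A\asymp\zeta$. By (2.6), $H$ is then bounded, and tends to zero exactly when $\omega_2$ does. This proves Theorem 2(ii). Under the condition of Theorem 2(iii), the same bounds give $A+H\le C^np^{-a/4}\to0$.

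In Theorem 3, $A\to0$ by Lemma 2. In case (i), (2.6) shows that every limit point of $H^2$ lies in $[cn_0,Cn]$. In case (ii), every limit point lies in $[ce^{cn_0},e^{Cn}]$. Substituting into (2.3) completes the proof. ∎
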